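# A NECESSARY AND SUFFICIENT CONDITION FOR GEOMETRIC CONVERGENCE OF THE HIT-AND-RUN SAMPLER ON DENSITIES WITH CONVEX TAILS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Hit-and-Run (H&R) sampler in $k\ge2$ dimensions. Chen and Schmeiser [1992] proved that it converges geometrically if the target density $f$ has bounded line integrals and bounded support. We keep the first hypothesis. In place of the second we require that, outside some ball, $f$ lie within constant factors of a *convex density* $g$, meaning that $g^{-1/(k+\nu)}$ is convex for some $\nu>0$. This admits every density covered by their theorem, every log-concave density, and every multivariate $t$ density.

Within this class we determine exactly when H&R is geometrically ergodic. The condition is that, seen from any distant point $x$ of the support, the region where $g>2g(x)$ contains a ball subtending an angle bounded away from zero.

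When the target is itself a convex density, one geometric quantity $\Lambda$ bounds the spectral gap from both sides, with factors polynomial in $k$ and $1/\nu$. For log-concave targets the gap lies between $c/(k^2\Lambda^2)$ and $Ck^4/\Lambda$, with absolute constants $c$ and $C$. For $k\ge4$ the lower bound is attained up to an absolute constant. Examples locate the boundary of geometric convergence in a heavy-tailed family and in a log-concave family.

**Keywords:** convex measure, geometric convergence, heavy tails, Hit-and-Run, log-concave density, Markov chain, Monte Carlo, spectral gap.

## 1 Introduction

An expectation $\int_S h(x)f(x)\,dx$ under a density $f$ on $S\subset R^k$ is often estimated by averaging $h$ along a Markov chain whose stationary density is $f$. The usual error estimates for such an average rest on geometric convergence of the chain. For Bayesian posterior densities $S$ is typically unbounded, so one needs to know which tails permit geometric convergence.

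The Hit-and-Run (H&R) sampler draws each new point from $f$ restricted to a random line through the current point; see Smith [1984] and Bélisle, Romeijn and Smith [1993]. Theorem 3.1 of Chen and Schmeiser [1992] gives uniform ergodicity when $S$ is bounded and the integrals of $f$ along lines are bounded. For unbounded $S$ their evidence is empirical.

Much of the later work concerns uniform distributions on convex bodies. Lovász [1999] and Lovász and Vempala [2006a] bound the convergence rate through the ratio of diameter to inradius. Chen and Eldan [2026], Zhang [2026], and Kook and Vempala [2026] obtain finer bounds through isoperimetric constants. For general log-concave densities, Lovász and Vempala [2006b] bound the time to reach error $\epsilon$. Their bound involves a power of $\log(1/\epsilon)$ higher than the first, and so does not give a spectral gap.

On unbounded supports several sufficient conditions are known. Bou-Rabee, Eberle and Oberdörster [2024] treat normal densities, and Ascolani, Lavenant and Zanella [2024] treat smooth, strongly log-concave densities. Rudolf and Ullrich [2018] show that H&R dominates a hybrid slice sampler and a lazy random-walk Metropolis sampler. H&R therefore inherits the Metropolis results of Jarner and Hansen [2000], which need light tails. It also inherits the results of Power, Rudolf, Sprungk and Wang [2024], which give a gap when the ideal slice sampler has one and the level sets are convex with uniformly bounded aspect ratio. We know of no earlier condition for H&R that is necessary as well as sufficient.

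We give such a condition for densities that have bounded line integrals and are comparable, outside a ball, to a convex density. No smoothness or moments are assumed, and the level sets may become arbitrarily elongated. Inside the ball the density may have several modes, holes and poles. We do not characterize geometric convergence outside this class.

In Section 2 we describe the sampler and state the published results that we use.

In Section 3 we define convex densities, the cone condition, and the quantity $\Lambda$.

In Section 4 we bound the spectral gap of a convex density above and below in terms of $\Lambda$ (Theorem 4.1).

In Section 5 we prove the necessary and sufficient condition (Theorem 5.1), which contains the uniform ergodicity theorem of Chen and Schmeiser.

In Section 6 we apply the condition to polynomial tails and to log-concave densities. Two longer proofs are placed in the appendices.

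## 2 The Hit-and-Run Sampler

Let $f$ be a probability density on $R^k$, $k\ge2$, with $S=\{f>0\}$ and probability measure $\phi$. Let $\sigma$ be the uniform distribution on the unit sphere. We write $B(z,r)$ for an open ball. The letters $c$ and $C$, without subscripts, denote positive absolute constants that may change from line to line.

**Algorithm Hit-and-Run Sampler**

**step 0.** Fix $X_0\in S$ and let $i=0$.

**step 1.** Draw a direction $\theta$ from $\sigma$.

**step 2.** Draw $\lambda\in R$ from the density proportional to $f(X_i+\lambda\theta)$.

**step 3.** Let $X_{i+1}=X_i+\lambda\theta$, increase $i$ by one, and return to step 1.

If the density in step 2 cannot be normalized, the chain stays where it is. The transition kernel $K$ is reversible with respect to $\phi$, and its moves have density

$$p(y\mid x)=\frac{2f(y)}{C_k\,|x-y|^{k-1}\,I_f(x,y)}. \tag{2.1}$$

Here $C_k$ is the area of the unit sphere and $I_f(x,y)$ is the integral of $f$ along the line through $x$ and $y$. Let $\rho$ be the supremum of these line integrals. If $\rho<\infty$, then for every bounded Borel set $B$,

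$$K(x,A)\ge\frac{2\,\phi(A\cap B)}{C_k\,\mathrm{diam}(B)^{k-1}\rho},\qquad x\in B\cap S. \tag{2.2}$$

*Assumption A* of Chen and Schmeiser [1992] is that $S$ is bounded and $\rho<\infty$. Their theorem follows from (2.2) with $B=S$.

We call the chain *geometrically ergodic* if, in total variation, $\|K^n(x,\cdot)-\phi\|\le M(x)r^n$ for some $r<1$ and some $M$ that is finite $\phi$-almost everywhere. It is *uniformly ergodic* if this holds for all $x\in S$ with $M$ constant.

For an integrable weight $w\ge0$ and $h\in L^2(w)$, define

$$\mathcal V_w(h)=\min_{b}\int(h-b)^2w\,dx,$$

$$\mathcal E_w(h)=\int\!\!\int_{\theta^\perp}\min_b\int_R\big(h(u+\lambda\theta)-b\big)^2\,w(u+\lambda\theta)\,d\lambda\,du\,\sigma(d\theta).$$

When $w$ is the indicator of a set $D$ we write $\mathcal V_D$ and $\mathcal E_D$. For the stationary chain, $\mathcal E_f(h)$ is the expected conditional variance of $h(X_0)$ given the sampled line. It also equals $\frac12E(h(X_1)-h(X_0))^2$. The *spectral gap* is

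$$\gamma(w)=\inf_h\ \mathcal E_w(h)/\mathcal V_w(h),$$

and it does not depend on the normalization of $w$. Three facts follow from the definitions, the last by the Cauchy–Schwarz inequality.

- **(P1)** If $\int w_t\,\mu(dt)\le w$ for a positive measure $\mu$, then $\int\mathcal E_{w_t}(h)\,\mu(dt)\le\mathcal E_w(h)$. The same holds for $\mathcal V$.
- **(P2)** $\mathcal E_w(h)\le\int h^2w$.
- **(P3)** If $\{h\ne0\}$ carries at most half of the mass of $w$, then $\int h^2w\le2\mathcal V_w(h)$.

The operator $K$ is an average of orthogonal projections, so its norm on the mean-zero functions of $L^2(\phi)$ is $1-\gamma(f)$ (Rudolf and Ullrich [2013]). If $\rho<\infty$, then (2.2) shows that the chain is irreducible and aperiodic. The results of Roberts and Rosenthal [1997] and Roberts and Tweedie [2001] for reversible chains then give

**Proposition 2.1** *If $\rho<\infty$, the H&R chain is geometrically ergodic if and only if $\gamma(f)>0$.*

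For a bounded open convex set $D$, let $\mathrm{inr}(D)$ be the radius of its largest inscribed ball, and let $\kappa(D)=\mathrm{diam}(D)/\mathrm{inr}(D)$. Lovász and Vempala [2006a] prove that H&R for the uniform distribution on $D\subset R^n$ has conductance at least $c/(n\kappa(D))$. Together with Cheeger's inequality (Lawler and Sokal [1988]) this gives

**Proposition 2.2** *If $D\subset R^n$, $n\ge2$, is bounded, open and convex, then $\mathcal V_D(h)\le Cn^2\kappa(D)^2\,\mathcal E_D(h)$ for all $h\in L^2(D)$.*

## 3 Convex Densities and the Cone Condition

Let $g$ be integrable, positive on a nonempty open convex set $S_g$, and zero elsewhere. We call $g$ a *convex density of index* $\nu>0$ if

$$V=g^{-1/\beta},\qquad \beta=k+\nu,$$

is convex on $S_g$. We do not require $\int g=1$. These are the densities of the convex measures of Borell [1975], apart from the limiting case $\nu=0$. A $t$ density with $\nu$ degrees of freedom has index $\nu$, and a log-concave density has every index. A density of index $\nu$ also has every smaller index, so we always take $\nu\le k$. We put

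$$a=\nu/k\in(0,1],\qquad q=2^{-1/\beta},\qquad D_t=\{x\in S_g:V(x)<t\}.$$

For log-concave densities we take $a=1$.

**Lemma 3.1** *The sets $D_t$ are bounded and $\inf V>0$. If $g$ is scaled so that $\inf V=1$, then for $1<s<t$,*

$$\mathrm{diam}(D_t)\le\frac{t-1}{s-1}\,\mathrm{diam}(D_s),\qquad \mathrm{inr}(D_t)\le\frac{t-1}{s-1}\,\mathrm{inr}(D_s). \tag{3.1}$$

**Proof:** The open convex set $D_t$ has volume at most $t^\beta\int g$, so it is bounded. If $V(x)<s<t$, convexity gives

$$x+\frac{s-V(x)}{t-V(x)}\,(D_t-x)\subset D_s .$$

If $\inf V=0$, this yields $\int g\ge s^{-\beta}(s/t)^k\,\mathrm{vol}(D_t)$ for every $s<t$, which is impossible as $s\to0$. If $\inf V=1$, letting $V(x)\to1$ yields (3.1). ■

From now on $\sup g=\inf V=1$. By (3.1), $V$ grows at least linearly. Hence $g$ tends to zero at infinity and has bounded line integrals. Let $t_0=4^{k/\beta}\in[2,4)$, so that $D_{t_0}=\{g>4^{-k}\}$.

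For $x\in S_g$ with $g(x)\le4^{-k}$, define the *aperture*

$$\omega(x)=\sup\Big\{\frac r{|z-x|}:\ g>2g(x)\ \text{on}\ B(z,r)\Big\}. \tag{3.2}$$

The ratio $r/|z-x|$ is the sine of the half-angle that the ball subtends at $x$.

**Cone Condition:**

$$\liminf_{|x|\to\infty,\ x\in S_g}\omega(x)>0. \tag{3.3}$$

The condition is taken to hold when $S_g$ is bounded. It is a relative of the cone condition that Jarner and Hansen [2000] use for the Metropolis sampler. The cone in (3.3) may have any length, as H&R has no fixed step size.

The quantitative form of the condition is

$$\Lambda=\max\Big\{\kappa(D_{t_0}),\ \sup_{0<g(x)\le4^{-k}}\frac1{\omega(x)}\Big\}\in[2,\infty]. \tag{3.4}$$

For the uniform density on a convex body, $\Lambda$ is the ratio of diameter to inradius.

Fix a ball $B(z_0,r_0)$ on which $g>1/2$. Since $\omega(x)\ge r_0/|x-z_0|$, the aperture is bounded below on bounded sets. Thus **the cone condition holds if and only if $\Lambda<\infty$.**

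## 4 The Spectral Gap for a Convex Density

In this section we control the tail of $g$, then its center, and then construct test functions for the upper bound. Let

$$L=4\beta/\nu\le8/a,\qquad t_1=Lt_0,\qquad \tilde g=\min\{g,t_1^{-\beta}\},\qquad \mu(dt)=\beta t^{-\beta-1}dt .$$

Then

$$\tilde g=\int_{t_1}^\infty1_{D_t}\,\mu(dt). \tag{4.1}$$

### 4.1 The tail

Assume in this subsection that $\Lambda<\infty$, and put $G=8\beta L\Lambda$. Let $\delta(x,t)$ be the distance from $x$ to the complement of $D_t$. Since $V$ is convex, $\delta$ is jointly concave on the open convex set $\Omega=\{(x,t):x\in D_t\}$.

The first lemma extends the cone condition from one doubling of $g$ to a division of $V$ by $L$.

**Lemma 4.1** *Let $t\ge t_1$ and $\tau=t/L$. If $x\in S_g$ and $V(x)\le t$, there is a point $z\in D_\tau$ with $|x-z|\le G\,\delta(z,\tau)$.*

**Proof:** If $V(x)<\tau$, take $z=x$. Otherwise let $y_0$ be the point of $\overline{D_\tau}$ nearest to $x$, and let $d=|x-y_0|$. For $0<s\le1$, the point $y=y_0+s(x-y_0)$ lies in $S_g\setminus D_\tau$. It satisfies $V(y)\le(1-s)\tau+sV(x)$ by convexity and continuity. Choose $s$ so small that $\tau\le V(y)\le\tau/\sqrt q$.

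As $\tau\ge t_0$, we have $\omega(y)\ge1/\Lambda$. So there is a ball $B(z,r)$ with $|z-y|\le2\Lambda r$ on which $V<qV(y)\le\sqrt q\,\tau$. In particular $\delta(z,\tau)\ge r$.

Let $\lambda=(1-\sqrt q)/L\ge1/(4\beta L)$. Then $V(z+\lambda(x-z))<\sqrt q\,\tau+\lambda t=\tau$, so $d\le(1-\lambda)|x-z|$. Also $|x-z|\le d+2\Lambda r$. Hence $|x-z|\le2\Lambda r/\lambda\le Gr$. ■

Next we build a vector field on each level set. On average these fields have negative divergence outside $D_{t_1}$. Write $\|N\|_*$ for the sum of the singular values of a matrix $N$.

**Lemma 4.2** *There are Lipschitz vector fields $F_t$, $t>t_1$, vanishing outside $D_t$, and a number $M\le C\nu k\Lambda/a^3$, such that $\|\nabla F_t\|_*\le M$ almost everywhere and, for almost every $x$,*

$$-\int_{t_1}^\infty\mathrm{div}\,F_t(x)\,\mu(dt)\ \ge\ \frac\nu2\,\tilde g(x)-\beta t_1^{-\beta}\,1_{D_{t_1}}(x). \tag{4.2}$$

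**Proof:** Throughout, $\tau=t/L$, $\epsilon=a/12$ and $A_0=(4+\nu)/\epsilon$.

*A local scale.* Define

$$r(x,t)=\sup_{z\in D_\tau}\Big\{\delta(z,\tau)-\frac{|x-z|}{2G}\Big\}.$$

This function is jointly concave, nondecreasing in $t$, and $1/(2G)$-Lipschitz in $x$. Suppose $t\ge t_1$ and $V(x)\le t$, and let $z_1$ be the point from Lemma 4.1. Then $r=r(x,t)\ge\delta(z_1,\tau)/2>0$.

For $u\ge0$ let $J_u=\{z\in\overline{D_\tau}:\delta(z,\tau)\ge u\}$, a compact convex set. We claim that

$$J_r\ne\emptyset,\qquad \mathrm{dist}(x,J_r)\le2Gr. \tag{4.3}$$

If $\delta(z_1,\tau)\ge r$, the point $z_1$ proves this. Otherwise let $z_2\in\overline{D_\tau}$ attain the supremum, so that $\delta(z_2,\tau)\ge r$. Both points satisfy $|x-z_i|\le2G\delta(z_i,\tau)$. Choose $\lambda\in[0,1]$ with $(1-\lambda)\delta(z_1,\tau)+\lambda\delta(z_2,\tau)=r$. Then $(1-\lambda)z_1+\lambda z_2$ lies in $J_r$ and is within $2Gr$ of $x$.

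*An inward direction.* Let $P_u$ be the nearest-point projection onto $J_u$. For $x\in D_t$ put

$$\bar P(x)=\frac1r\int_0^rP_ux\,du,\qquad \bar z=(1-\epsilon)P_0x+\epsilon\bar P(x),\qquad Z=x-\bar z .$$

By (4.3), $|x-P_ux|\le2Gr$ for $u\le r$. This and the concavity of $\delta(\cdot,\tau)$ give

$$|Z|\le2Gr,\qquad \delta(\bar z,\tau)\ge\epsilon r/2. \tag{4.4}$$

The map $\bar P$ is 3-Lipschitz on $D_t$. To see this, take $x'\in D_t$ with $r'=r(x',t)\le r$. Shortening the averaging interval from $[0,r]$ to $[0,r']$ moves $\bar P(x)$ by at most $(1-r'/r)\,4Gr\le2|x-x'|$. Replacing $x$ by $x'$ in the projections then moves it by at most $|x-x'|$.

The projection $P_0$ is monotone and 1-Lipschitz, so $\mathrm{div}\,P_0\ge0$. Therefore $Z$ is 4-Lipschitz, and almost everywhere

$$\mathrm{div}\,Z\le k+3\epsilon k=k+\nu/4. \tag{4.5}$$

*A cutoff at the boundary.* On $D_t$ let $\eta=\min\{1,A_0\delta/r\}$ and $F_t=\eta Z$, and set $F_t=0$ elsewhere. By (4.4), $|F_t|\le2GA_0\delta$ and

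$$|Z|\,|\nabla\eta|\le2Gr\Big(\frac{A_0}r+\frac1{2Gr}\Big)\le3GA_0 .$$

So $F_t$ is Lipschitz on $R^k$, and $\|\nabla F_t\|_*\le4k+3GA_0\le4GA_0$. Take $M=4GA_0$. We have $G\le Ck\Lambda/a$, and $A_0/\nu\le C/a^2$ because $\nu\ge2a$. Hence $M\le C\nu k\Lambda/a^3$.

*The divergence.* The functions $\delta$, $r$ and $\eta$ are locally Lipschitz in $(x,t)$, hence differentiable almost everywhere. Let a dot denote the derivative at $(x,t)$ along the vector $(\bar z-x,\ \tau-t)$. Concavity of $\delta$ on $\Omega$ and (4.4) give

$$\dot\delta\ge\delta(\bar z,\tau)-\delta(x,t)\ge\epsilon r/2-\delta .$$

Since $r$ is nondecreasing in $t$, we also have $\dot r\le|Z|/(2G)\le r$. So where $\eta<1$,

$$\dot\eta=\frac{A_0\dot\delta}r-\frac{\eta\dot r}r\ge\frac{A_0\epsilon}2-2=\frac\nu2 .$$

Almost everywhere on $\{\eta=1\}$ we have $\dot\eta=0$. Now $-\langle Z,\nabla\eta\rangle=\dot\eta+(t-\tau)\partial_t\eta$. With (4.5), this gives almost everywhere on $\Omega\cap\{t>t_1\}$

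$$-\mathrm{div}\,F_t\ \ge\ -\Big(k+\frac\nu4\Big)\eta+\frac\nu2\,1_{\{\eta<1\}}+\Big(1-\frac1L\Big)t\,\partial_t\eta. \tag{4.6}$$

Fix $x\in S_g$ and let $s=\max\{t_1,V(x)\}$. Integrating by parts, on compact subintervals and then passing to the limit,

$$\int_s^\infty t\,\partial_t\eta\ \mu(dt)=\beta\int_s^\infty\eta\,\mu(dt)-\beta s^{-\beta}\eta(x,s+).$$

Suppose $V(x)\ge t_1$. Then $x$ does not minimize $V$, so there are points arbitrarily near $x$ at which $V$ is larger. Thus $\delta(x,t)\to0$ as $t\downarrow s$, while $r(x,t)\ge r(x,s)>0$. So $\eta(x,s+)=0$. In all cases the boundary term is therefore at most $\beta t_1^{-\beta}1_{D_{t_1}}(x)$.

Finally, $\beta(1-1/L)-k-\nu/4=\nu/2$, and $\eta+1_{\{\eta<1\}}\ge1$, and $\mu((s,\infty))=\tilde g(x)$. Integrating (4.6) over $t>s$ gives (4.2). ■

The next lemma turns a divergence into a statement about H&R. The functions $\psi_\theta$ in its proof are the dual certificates of Kook and Vempala [2026]. They pair these functions with $h$, and we pair them with $h^2$.

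**Lemma 4.3** *Let $D$ be bounded, open and convex. Let $F$ be a Lipschitz field that vanishes outside $D$, with $\|\nabla F\|_*\le M$. Then for $h\in L^2(D)$,*

$$-\int h^2\,\mathrm{div}\,F\le4M\Big(\int_Dh^2\Big)^{1/2}\mathcal E_D(h)^{1/2}+kM\,\mathcal E_D(h).$$

**Proof:** Let $\psi_\theta=-k\langle\theta,(\nabla F)\theta\rangle$. It is the derivative of $-k\langle F,\theta\rangle$ in direction $\theta$, so it integrates to zero on almost every chord of $D$ parallel to $\theta$. Also $|\psi_\theta|\le kM$. The second and fourth moments of $\sigma$ give

$$\int\psi_\theta\,\sigma(d\theta)=-\mathrm{div}\,F,\qquad \int\psi_\theta^2\,\sigma(d\theta)=\frac k{k+2}\Big[(\mathrm{div}\,F)^2+2\,\mathrm{tr}(N^2)\Big]\le3M^2,$$

where $N$ is the symmetric part of $\nabla F$.

Let $h_\theta(x)$ be the mean of $h$ on the chord through $x$ parallel to $\theta$. Then $\int_D\psi_\theta h_\theta^2=0$, so

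$$-\int h^2\,\mathrm{div}\,F=\int\!\!\int_D\psi_\theta\big[2h(h-h_\theta)-(h-h_\theta)^2\big]\,dx\,\sigma(d\theta).$$

We have $\mathcal E_D(h)=\iint_D(h-h_\theta)^2\,dx\,\sigma(d\theta)$. Apply the Cauchy–Schwarz inequality to the first term and $|\psi_\theta|\le kM$ to the second. ■

We now combine the drift (4.2) with a Poincaré inequality on one bounded set. This follows the pattern used for diffusions by Bakry, Barthe, Cattiaux and Guillin [2008].

**Proposition 4.1** *For $h\in L^2(g)$, $\ \mathcal V_{\tilde g}(h)\le Ck^2\Lambda^2a^{-6}\,\mathcal E_g(h)$.*

**Proof:** Subtract a constant so that $\int_{D_{t_1}}h=0$. Write $H=\int h^2\tilde g$ and $\mathcal E=\mathcal E_g(h)$. By (3.1), $\kappa(D_{t_1})\le t_1\Lambda\le C\Lambda/a$. Since $t_1^{-\beta}1_{D_{t_1}}\le g$, Proposition 2.2 and (P1) give

$$t_1^{-\beta}\int_{D_{t_1}}h^2\le Ck^2\Lambda^2a^{-2}\,\mathcal E .$$

Multiply (4.2) by $h^2$, integrate, and apply Lemma 4.3 to each $F_t$. The Cauchy–Schwarz inequality in $t$, with (4.1) and (P1), gives

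$$\frac\nu2H\le C\beta k^2\Lambda^2a^{-2}\mathcal E+4M\sqrt{H\mathcal E}+kM\mathcal E .$$

Since $\beta/\nu\le2/a$ and $M/\nu\le Ck\Lambda/a^3$, it follows that $H\le Ck^2\Lambda^2a^{-6}\mathcal E$. ■

### 4.2 The center

The weight $\tilde g$ is $g$ with its peak cut off. The next result restores the peak.

**Proposition 4.2** *For $h\in L^2(g)$,*

$$\mathcal V_g(h)\le Ck^2\kappa(D_{t_0})^2a^{-4}\,\mathcal E_g(h)+Ca^{-2}\,\mathcal V_{\tilde g}(h).$$

**Proof:** See Appendix A. ■

### 4.3 Test functions

H&R moves slowly in a long, thin region over which the density cannot double. The following lemma makes this precise.

**Lemma 4.4** *Let $y,y'\in S_g$ and $d=|y-y'|>0$. Suppose that $g(y')\ge g(y)$ and that $g\le2g(y)$ on $B(y,d/2)$. Let $r$ be the inradius of the convex set*

$$W=B(y,d)\cap\{g>g(y)/2\}.$$

*Then there is a bounded function $h$, vanishing outside $B(y,d/4)$, such that $\int h^2g>0$, the set $\{h\neq0\}$ carries at most half of the mass of $g$, and*

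$$\mathcal E_g(h)\le C\,\frac{k^3}{a^2}\,\frac rd\int h^2g .$$

**Proof:** See Appendix B. ■

**Proposition 4.3** *(a) $\gamma(g)\le Ck^4a^{-2}/\kappa(D_{t_0})$.*

*(b) If $0<g(x)\le4^{-k}$, there is a bounded function $h$ with $\int h^2g>0$ that vanishes on $B(z_0,|x-z_0|/38)$, is nonzero on a set carrying at most half of the mass of $g$, and satisfies*

$$\mathcal E_g(h)\le Ck^3a^{-2}\,\omega(x)\int h^2g .$$

**Proof:** (a) Choose $y,y'$ in $\{g>1/2\}=D_{1/q}$ with $g(y')\ge g(y)$, at a distance $d$ of at least half the diameter of that set. Lemma 4.4 applies, and $W\subset D_{t_0}$. By (3.1), $\mathrm{diam}(D_{t_0})\le Ckd$. Thus $r/d\le Ck/\kappa(D_{t_0})$, and (P3) completes the argument.

(b) Let $d_4>0$ be the distance from $x$ to $\{g>4g(x)\}$. By continuity there is a point $y$ with $g(y)=4g(x)$ and $|x-y|\le\frac98d_4$. The set $\{g>8g(x)\}$ contains $z_0$, because $g(x)\le1/16$. Choose $y'$ in this set such that $d=|y-y'|$ is at most twice the distance from $y$ to the set. Then Lemma 4.4 applies.

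Since $q\ge2^{-1/2}$, we have $\frac15+\frac45q^3\le q^2$. By convexity of $V$, the point $x+\frac45(y'-x)$ therefore lies in $\{g>4g(x)\}$. Hence $|x-y|\le\frac98\cdot\frac45(|x-y|+d)$, that is, $|x-y|\le9d$.

A largest ball in $W$ has its center within $10d$ of $x$, and $g>2g(x)$ on it. So $r/d\le10\,\omega(x)$, which gives the bound on $\mathcal E_g(h)$.

Finally, $d\le2|y-z_0|$, so $|x-z_0|\le19|y-z_0|$. Every point of $B(y,d/4)$ is thus at distance at least $|y-z_0|/2\ge|x-z_0|/38$ from $z_0$. ■

### 4.4 The two-sided bound

**Theorem 4.1** *Let $g$ be a convex density on $R^k$, $k\ge2$, of index $\nu\le k$, and let $a=\nu/k$. Then*

$$\frac{c\,a^8}{k^2\Lambda^2}\ \le\ \gamma(g)\ \le\ \frac{C\,k^4}{a^2\Lambda}, \tag{4.7}$$

*where both bounds are zero if $\Lambda=\infty$. In particular, every log-concave density satisfies*

$$\frac c{k^2\Lambda^2}\le\gamma(g)\le\frac{Ck^4}\Lambda .$$

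**Proof:** For the lower bound, substitute Proposition 4.1 into Proposition 4.2. The upper bound follows from Proposition 4.3 and (P3), on taking the infimum over $x$ in part (b). ■

**Comment 4.1:** For log-concave densities and $k\ge4$, the lower bound is best possible up to an absolute constant. The example, as in Lovász [1999], is the uniform density on the product of an interval $(0,H)$, $H\ge2$, with the unit ball of $R^{k-1}$. Here $\Lambda\le\sqrt2H$. The function $x_1$ has variance $H^2/12$. Its expected conditional variance on a random chord is at most

$$E\Big[\frac{\theta_1^2}{1-\theta_1^2}\Big]\cdot\frac1{k+1}=\frac1{(k-3)(k+1)} .$$

Thus $\gamma\le C/(k^2\Lambda^2)$.

The power of $\Lambda$ in the upper bound cannot be improved either. A bivariate normal density with axis ratio $s$ has $\Lambda\ge2s$, and its gap is of order $1/s$ (Bou-Rabee, Eberle and Oberdörster [2024]). We do not claim that the factor $k^4$ or the powers of $a$ are optimal.

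**Comment 4.2:** For uniform densities the lower bound reduces to Proposition 2.2, and the bound of Kook and Vempala [2026] can be sharper there. The gain in Theorem 4.1 is that it covers all convex densities and has a converse.

## 5 Geometric Convergence of the Hit-and-Run Sampler

We now drop convexity on a bounded region.

**Assumption C:** $\rho<\infty$, and there are a convex density $g$ and constants $C_0$ and $R_0$ such that

$$g(x)/C_0\le f(x)\le C_0\,g(x)\qquad\text{for }|x|\ge R_0. \tag{5.1}$$

Assumption A implies Assumption C: take $g$ to be the indicator of an open ball, and take $R_0$ so large that $f$ and $g$ both vanish for $|x|\ge R_0$. Every bounded $f$ satisfying (5.1) also satisfies Assumption C.

For $R>R_0$, let $\chi(R)$ be the probability that a random line through a point of norm $R$ meets $B(0,R_0)$. Since $k\ge2$, $\chi(R)$ decreases to zero as $R\to\infty$.

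**Lemma 5.1** *Under Assumption C, if $h\in L^2(f)$ vanishes on $B(0,R)$ with $R>R_0$, then*

$$\mathcal E_f(h)\le C_0\,\mathcal E_g(h)+\chi(R)\int h^2f .$$

*The same inequality holds with $f$ and $g$ interchanged.*

**Proof:** Split the lines in the definition of $\mathcal E_f$ into two groups. On those that miss $B(0,R_0)$, use (5.1). On those that meet it, take $b=0$. The second group contributes at most $\int h^2f\cdot\chi(R)$, by Fubini's theorem. ■

**Theorem 5.1** *Let $k\ge2$ and let $f$ satisfy Assumption C.*

*(a) The H&R chain is geometrically ergodic if and only if $g$ satisfies the cone condition (3.3).*

*(b) In that case, let $x\in S$ be any point near which $f$ is bounded above and away from zero. Then there is a finite $M(x)$ such that*

$$\|K^{n+1}(x,\cdot)-\phi\|\le M(x)\,(1-\gamma(f))^{n/k},\qquad n\ge1 .$$

*(c) The chain is uniformly ergodic if and only if $S$ is bounded.*

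**Proof:** (a) Suppose the cone condition holds. Then $\gamma(g)>0$ by Theorem 4.1. Choose $R>R_0$ so large that $B=B(0,R)$ has $\phi(B)>0$, carries half of the mass of $g$, and satisfies $\chi(R)\le\gamma(g)/4$. If $h$ vanishes on $B$, then (P3) and Lemma 5.1 give

$$\int h^2g\le\frac2{\gamma(g)}\,\mathcal E_g(h)\le\frac{2C_0}{\gamma(g)}\,\mathcal E_f(h)+\frac12\int h^2g .$$

So for such $h$,

$$\int h^2f\le C_1\,\mathcal E_f(h),\qquad C_1=4C_0^2/\gamma(g). \tag{5.2}$$

Now take any $h\in L^2(f)$, and subtract a constant so that $\int_Bhf=0$. Let $h_1=h1_B$ and $h_2=h-h_1$. The minorization (2.2) gives $\int h_1^2f\le C_2\,\mathcal E_f(h)$, with $C_2$ independent of $h$. Because $\mathcal E_f$ is a nonnegative quadratic form, (P2) gives

$$\mathcal E_f(h_2)\le2\mathcal E_f(h)+2\mathcal E_f(h_1)\le(2+2C_2)\,\mathcal E_f(h).$$

Applying (5.2) to $h_2$, we obtain $\mathcal V_f(h)\le\{C_2+C_1(2+2C_2)\}\,\mathcal E_f(h)$. Thus $\gamma(f)>0$.

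Conversely, suppose $|x_n|\to\infty$ and $\omega(x_n)\to0$. The functions $h_n$ of Proposition 4.3(b) vanish on balls $B(0,R_n)$ with $R_n\to\infty$, and $\mathcal E_g(h_n)/\int h_n^2g\to0$. By Lemma 5.1 and (5.1), $\mathcal E_f(h_n)/\int h_n^2f\to0$. For large $n$, (P3) applies to $f$ and $h_n$, so $\gamma(f)=0$. Part (a) now follows from Proposition 2.1.

(b) The integrals of $f$ along the lines through $x$ are bounded away from zero. By (2.1), $K(x,\cdot)$ has a density $\psi$ with respect to $\phi$ that is at most a constant times $|x-y|^{1-k}$. Since $f$ is bounded near $x$, we have $\psi\in L^s(\phi)$ for $s=2k/(2k-1)$.

Let $\Pi$ denote expectation under $\phi$. The operator $K^n-\Pi$ has norm at most 2 on $L^1(\phi)$ and at most $(1-\gamma(f))^n$ on $L^2(\phi)$. By the Riesz–Thorin theorem, its norm on $L^s(\phi)$ is at most $2(1-\gamma(f))^{n/k}$. By reversibility, $K^{n+1}(x,\cdot)$ has density $K^n\psi$, and the bound follows.

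(c) If $S$ is bounded, (2.2) with $B=S$ gives uniform ergodicity. This is the argument of Chen and Schmeiser [1992].

Suppose $S$ is unbounded. For each $R$, the probability $K(x,B(0,R))$ tends to zero as $|x|\to\infty$, because the sampled line must meet the ball. For any $R'$,

$$K^{n+1}(x,B(0,R))\le K(x,B(0,R'))+\sup_{|y|\ge R'}K^n(y,B(0,R)).$$

By induction, $K^n(x,B(0,R))\to0$ as $|x|\to\infty$, for every $n$ and $R$. So the convergence to $\phi$ is not uniform in $x$. ■

Part (c) shows that, when $\rho<\infty$, the bounded support in Assumption A is needed for uniform ergodicity. Part (a) shows exactly how far it can be relaxed for geometric ergodicity under Assumption C. In particular, the outcome does not depend on the shape of $f$ in a bounded region.

## 6 Examples

In this section we check the cone condition for three families of convex densities. By Theorem 5.1, each conclusion also holds for any density with $\rho<\infty$ that is comparable to the stated one outside a ball.

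### 6.1 Polynomial tails

**Result 6.1** *Let $g$ be a convex density with $S_g=R^k$, and suppose $V(2x)\le C_1V(x)$ for all $x$. Then H&R is geometrically ergodic if and only if $\sup_{t\ge t_0}\kappa(D_t)<\infty$.*

**Proof:** Suppose the supremum is $\kappa^*<\infty$, and let $s=qV(x)\ge t_0$. By (3.1), the set $D_{2V(x)}$, which contains both $x$ and $D_s$, has diameter at most $6\,\mathrm{diam}(D_s)$. The largest ball in $D_s$ then shows that $\omega(x)\ge1/(6\kappa^*)$.

Conversely, suppose $\Lambda<\infty$. For $t\ge t_0$, let $x$ be a point of $\overline{D_t}$ of largest norm $R$, so that $V(x)=t$. Put $\epsilon=(1/q-1)/C_1\le1$. If $V(z)<qt$, then

$$V((1+\epsilon)z)\le(1-\epsilon)V(z)+\epsilon V(2z)<t .$$

Thus $|z|\le R/(1+\epsilon)$, and $|x-z|\ge\epsilon R/2$. It follows that $\omega(x)\le2\,\mathrm{inr}(D_t)/(\epsilon R)\le4/(\epsilon\kappa(D_t))$. So $\kappa(D_t)\le4\Lambda/\epsilon$. ■

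For polynomial tails, then, only the shape of the contours matters. H&R is geometrically ergodic for every multivariate $t$ density, the Cauchy density included. It is not geometrically ergodic for the density proportional to $(1+x_1^2+x_2^4)^{-b}$ for any $b>1$, however many moments that density has.

### 6.2 Log-concave densities

**Result 6.2** *Let $g=e^{-U}$ be an integrable log-concave density on an open convex set. Suppose that, outside some ball, $U$ is twice continuously differentiable, tends to infinity at the boundary of $S_g$, and satisfies $\Delta U\le M_0|\nabla U|^2$ for some finite $M_0$. Then H&R is geometrically ergodic.*

**Proof:** Since $U$ is convex and grows at least linearly, $|\nabla U|$ is bounded away from zero outside a ball. Start at a distant point $x$ and follow the flow of $-\nabla U/|\nabla U|^2$ for time 2. The path has bounded length. It stays in $S_g$ because $U$ decreases along it, and $|\nabla U|$ is nonincreasing along it by convexity. So it ends at a point $y$ with

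$$U(y)=U(x)-2,\qquad |x-y|\le2/|\nabla U(y)| .$$

The Hessian of $U$ is positive semidefinite, so its norm is at most $\Delta U$. Hence $1/|\nabla U|$ is $M_0$-Lipschitz near $y$. Let $r=1/\{2(M_0+1)|\nabla U(y)|\}$. Along segments of length less than $r$ from $y$, we get $|\nabla U|\le2|\nabla U(y)|$ and $U\le U(y)+1$. So $B(y,r)\subset S_g$, and $g>2g(x)$ on this ball. Therefore $\omega(x)\ge1/\{4(M_0+1)\}$. ■

The Hessian need not be bounded, and $M_0$ may be arbitrarily large. Log-concavity alone is not enough, however.

**Result 6.3** *For $p\ge1$, let $g=e^{-U}$ on the strip $R\times(-1,1)$, where*

$$U(x_1,x_2)=\frac{x_1^2}{1-|x_2|^p}.$$

*Then $g$ is log-concave, and H&R is geometrically ergodic if and only if $p\ge2$.*

**Proof:** Write $u=1-|x_2|^p$. The function $x_1^2/u$ is jointly convex and nonincreasing in $u>0$, and $u$ is concave in $x_2$. So $U$ is convex.

Let $p\ge2$ and $|x_1|\ge1$. With subscripts denoting partial derivatives, $U_1=2x_1/u$ and $U_2=-x_1^2u'/u^2$. Hence

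$$U_{11}=\frac2u\le\frac{U_1^2}2,\qquad U_{22}=-\frac{x_1^2u''}{u^2}+\frac{2x_1^2u'^2}{u^3}\le\frac{p(p-1)}4U_1^2+2U_2^2 .$$

So Result 6.2 applies.

Let $p<2$ and $x=(s,0)$ with $s$ large. Suppose $U<s^2-\log2$ on $B(z,r)$. Then $z_1^2<s^2-\log2$, so $d=s-z_1\ge(\log2)/(2s)$. The vertical diameter of the ball lies in $\{U<s^2\}$, which forces $r^p\le1-z_1^2/s^2\le2d/s$. Therefore

$$\frac r{|z-x|}\le\Big(\frac2s\Big)^{1/p}d^{\,1/p-1}\le Cs^{1-2/p}.$$

Thus $\omega(s,0)\to0$ as $s\to\infty$, and the cone condition fails. ■

## Appendix A: Proof of Proposition 4.2

We write $g$ as a mixture of powers of concave functions and bound the variance between and within the components. Decomposing over slices is the method of Rudolf and Ullrich [2018] and Power, Rudolf, Sprungk and Wang [2024]. Natarovskii, Rudolf and Sprungk [2021] analyze the slice variable through the volumes of the level sets. We smooth the slice variable, which avoids losing a factor of $k$.

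Let $m=k+2$. Let $X$ have density proportional to $g$. Independently, let $\zeta_1\sim\mathrm{Beta}(\beta,1)$ and $\zeta_2\sim\mathrm{Beta}(\beta+1,m)$. Then $\zeta=\zeta_1\zeta_2\sim\mathrm{Beta}(\beta,m+1)$. Put

$$T_1=V(X)/\zeta_1,\qquad T=T_1/\zeta_2=V(X)/\zeta .$$

The joint density of $(X,T)$ is proportional to

$$w_t(x)=c_m\,t^{-\beta-1}\big(1-V(x)/t\big)^m\,1_{D_t}(x),$$

where $c_m$ is chosen so that $\int_1^\infty w_t\,dt=g$.

### A.1 Variance between components

We show that, for some $N$ with $1\le N\le C/a^2$,

$$\mathcal V_g(h)\le N\int_1^\infty\mathcal V_{w_t}(h)\,dt. \tag{A.1}$$

The density of $T_1$ is proportional to $t^{-\beta-1}\mathrm{vol}(D_t)$. So $-\log T_1$ has density $\pi(s)\propto e^{\nu s}\psi(e^s)$ on $s<0$, where $\psi(u)=u^k\,\mathrm{vol}(D_{1/u})$. By the Brunn–Minkowski inequality, $\mathrm{vol}(D_t)^{1/k}$ is concave in $t$. Hence $\psi^{1/k}$ is concave, and so is $\log\psi$.

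A supporting line of $\log\psi$ at $e^s$ gives a real number $\lambda$ such that, for all $v$,

$$\pi(s+v)\le\pi(s)\exp\{\nu v-\lambda(e^v-1)\}.$$

The right side is at most $\pi(s)\exp\{-\nu(e^v-1-v)\}$ for all $v\ge0$ if $\lambda\ge\nu$, and for all $v\le0$ if $\lambda\le\nu$. So the smaller of the two tail probabilities at $s$ is at most

$$\pi(s)\int_Re^{-\nu(e^v-1-v)}dv=\pi(s)\,e^\nu\nu^{-\nu}\,\Gamma(\nu)\le C(\nu^{-1/2}+\nu^{-1})\,\pi(s).$$

If the smaller tail of a density $\pi$ on the line is everywhere at most $b\pi$, Cheeger's inequality gives a Poincaré inequality with constant $4b^2$ (see Bobkov and Houdré [1997]). Thus, for continuously differentiable $\Phi$,

$$\mathrm{Var}\,\Phi(\log T_1)\le C(\nu^{-1}+\nu^{-2})\,E\,\Phi'(\log T_1)^2. \tag{A.2}$$

The variable $\xi=-\log\zeta_2$ has density proportional to $e^{-(\beta+1)\xi}(1-e^{-\xi})^{m-1}$ on $\xi>0$. This density is continuously differentiable on $R$, and its score is $(m-1)\zeta_2/(1-\zeta_2)-(\beta+1)$. Beta moments show that the score has mean zero and variance

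$$I=\frac{(\beta+1)(\beta+m)}{m-2}\le10k .$$

For bounded $\varphi$, let $\Phi(s)=E\varphi(s+\xi)$. Then $-\Phi'(s)$ is the covariance of $\varphi(s+\xi)$ with the score, so $\Phi'(s)^2\le I\,\mathrm{Var}\,\varphi(s+\xi)$. Writing $\varphi$ for $\varphi(\log T)$, we get from (A.2)

$$\mathrm{Var}\,E[\varphi\mid T_1]\le(N-1)\,E\,\mathrm{Var}(\varphi\mid T_1),\qquad N=1+CI(\nu^{-1}+\nu^{-2})\le C/a^2 .$$

Equivalently, $\mathrm{Var}\,E[\varphi\mid T_1]\le(1-1/N)\,\mathrm{Var}\,\varphi$.

Since $X,T_1,T$ form a Markov chain, the last bound also holds with $X$ in place of $T_1$. It extends to all square-integrable $\varphi$ by approximation. Conditioning on $X$ and conditioning on $T$ are adjoint operators, so they have the same norm on mean-zero functions. Therefore $\mathrm{Var}\,E[h(X)\mid T]\le(1-1/N)\,\mathrm{Var}\,h(X)$, which is (A.1).

### A.2 Variance within a component

We show that, for $t>1$,

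$$\mathcal V_{w_t}(h)\le Ck^2\kappa(D_t)^2\,\mathcal E_{w_t}(h). \tag{A.3}$$

We use the classical representation of a power of a concave function as the marginal of a convex body. Let $B(z,r)$ be a largest ball in $D_t$, and let $\psi(x)=r\,(t-V(x))/(t-V(z))$. This function is positive and concave on $D_t$, and $\psi(z)=r$. Concavity gives $\psi(x)\le r+|x-z|$ on $D_t$ and $\psi(x)\ge r-|x-z|$ on $B(z,r)$. So the open convex set

$$\hat D=\{(x,y)\in D_t\times R^m:\ |y|<\psi(x)\}$$

has diameter at most $5\,\mathrm{diam}(D_t)$ and inradius at least $r/\sqrt2$.

If $(X',Y')$ is uniform on $\hat D$, then $X'$ has density proportional to $w_t$. A random line through $(X',Y')$ projects to a line through $X'$ whose direction is uniform in $R^k$ and independent of $X'$. The first line determines the second. So the expected conditional variance of $h(X')$ given the first line is at most that given the second. Proposition 2.2 in dimension $k+m=2k+2$ now gives (A.3).

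### A.3 Combining the components

Let $t_*=1+1/(5\sqrt N)$ and $t_2=16t_1\le C/a$. We split the integral in (A.1) at these two points.

*Low levels.* Since $V\ge1$, the event $T\le t_*$ implies $1-\zeta\le t_*-1$. The latter event is independent of $X$. Its probability is at most

$$(t_*-1)^2\,E(1-\zeta)^{-2}=\frac1{25N}\cdot\frac{(\beta+m)(\beta+m-1)}{m(m-1)}\le\frac9{25N}.$$

Thus $\int_1^{t_*}w_t\,dt\le g/(2N)$. By (P1), these levels contribute at most $\mathcal V_g(h)/(2N)$.

*Middle levels.* By (3.1), $\kappa(D_t)\le t\,\kappa(D_{t_0})$ for $t\ge t_0$, and $\kappa(D_t)\le3\kappa(D_{t_0})/(t-1)$ for $t<t_0$. So $\kappa(D_t)\le C\kappa(D_{t_0})/a$ on $[t_*,t_2]$. By (A.3) and (P1), these levels contribute at most $Ck^2\kappa(D_{t_0})^2a^{-2}\mathcal E_g(h)$.

*High levels.* For $u>0$,

$$P(\zeta<u)\le u^\beta\prod_{j=1}^m\frac{\beta+j}j\le u^\beta\binom{2k+m}m\le u^\beta\,2^{3k+2}\le(16u)^\beta .$$

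Hence

$$\int_{t_2}^\infty w_t(x)\,dt=g(x)\,P\big(\zeta<V(x)/t_2\big)\le\min\{g(x),t_1^{-\beta}\}=\tilde g(x).$$

By (P1), these levels contribute at most $\mathcal V_{\tilde g}(h)$.

Insert the three bounds into (A.1), move $\mathcal V_g(h)/2$ to the left side, and use $N\le C/a^2$. This proves Proposition 4.2. ■

## Appendix B: Proof of Lemma 4.4

*The test function.* Consider two disjoint open circular cylinders of radius $d/20$ and length $d/10$. Their axes are the first and second tenths of the segment from $y$ to $y'$. Both lie in $B(y,d/4)$. Let $Q$ be one of them that carries at most half of the mass of $g$, and let $z$ be its center. On the axis $g\ge g(y)$, by convexity of $V$, and on $Q$ we have $g\le2g(y)$.

Put $b=d/(40k)$ and $h(x)=\min\{1,\mathrm{dist}(x,Q^c)/b\}$. With $\lambda=1-1/(2k)$, the function $h$ equals 1 on $z+\lambda(Q-z)$. For $x\in Q$ we have $g(z+\lambda(x-z))\ge\min\{g(z),g(x)\}\ge g(x)/2$. Hence

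$$\int h^2g\ge\frac{\lambda^k}2\int_Qg\ge\frac14\int_Qg>0. \tag{B.1}$$

Let $Y$ be the result of one H&R step from $x$ with target $g$. The function $h$ is $1/b$-Lipschitz, takes values in $[0,1]$, and vanishes off $Q$. By reversibility,

$$\mathcal E_g(h)\le\int_Qg(x)\,E\min\{1,|Y-x|^2/b^2\}\,dx. \tag{B.2}$$

*Short chords.* A convex set in $R^k$ of inradius $r$ has width at most $2\sqrt{k+1}\,r$ in some direction (Steinhagen [1922]). Since $y\in W$, there is a unit vector $e$ with $|\langle e,u-y\rangle|\le2\sqrt{k+1}\,r$ for all $u\in W$.

Fix $x\in Q\cap S_g$ and put $s=s(x)=2\max\{1,V(x)/V(y)\}$. Suppose $u\in B(y,d)$ and $V(u)<sV(y)$. At the point $y+(u-y)/(2\beta s)$, the value of $V$ is less than $(1+1/(2\beta))V(y)\le V(y)/q$. That point therefore lies in $W$, and so $|\langle e,u-y\rangle|\le4\beta s\sqrt{k+1}\,r$.

Fix a direction $\theta$. Let $J$ be the open interval on which $V<sV(y)$ on the line through $x$ with direction $\theta$. It contains $x$. By the previous paragraph, $J\cap B(y,d)$ has length at most

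$$\ell=\frac{8\beta s\sqrt{k+1}\,r}{|\langle e,\theta\rangle|}.$$

Suppose $\ell\le b$. Since $x\in B(y,d/4)$ and $b<3d/4$, the interval $J$ cannot reach the boundary of $B(y,d)$. So $J$ itself has length at most $\ell$.

*Short jumps.* Still assuming $\ell\le b$, let $j\ge1$, and let $v\in S_g$ be a point of the line with $|v-x|\ge j\ell$. The point at distance $\ell$ from $x$ toward $v$ is outside $J$, so $V\ge2V(x)$ there. Convexity gives $V(v)\ge(1+j)V(x)$, and then

$$V\Big(x+\frac{v-x}j\Big)\le\Big(1-\frac1j\Big)V(x)+\frac{V(v)}j\le\frac{2V(v)}{j+1}.$$

Thus $g(v)\le(2/(j+1))^\beta\,g(x+(v-x)/j)$. Integrating along the line,

$$P(|Y-x|\ge j\ell\mid\theta)\le j\Big(\frac2{j+1}\Big)^\beta\le6j^{-\alpha},\qquad \alpha=\min\{\beta-1,\ 3/2\}.$$

The final bound is trivially true for $j<1$ as well. Integrating this tail bound gives

$$E\big[\min\{1,|Y-x|^2/b^2\}\ \big|\ \theta\big]\le24\min\{1,(\ell/b)^\alpha\},$$

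and this inequality is trivial when $\ell>b$.

For every $v>0$, $\sigma\{|\langle e,\theta\rangle|\le v\}\le C\sqrt k\,v$. So for every $v>0$,

$$\int\min\Big\{1,\Big(\frac v{|\langle e,\theta\rangle|}\Big)^\alpha\Big\}\sigma(d\theta)\le\frac{C\sqrt k\,v}{\alpha-1}.$$

Also $\alpha-1\ge\min\{\nu,1/2\}\ge a/2$. Taking $v=8\beta s\sqrt{k+1}\,r/b$, we obtain

$$E\min\{1,|Y-x|^2/b^2\}\le C\,\frac{k^3}a\,\frac rd\,s(x). \tag{B.3}$$

*The mean of $s$.* Use polar coordinates in each $(k-1)$-dimensional cross-section of $Q$, centered on the axis. On one ray, write $V(u)$ for the value at distance $u$ from the axis. Then $V(0)\le V(y)$, and $uV'(u)\ge V(u)-V(0)$ by convexity. Consequently

$$\frac d{du}\big(u^{k-1}V^{1-\beta}\big)\le u^{k-2}\big\{-\nu V^{1-\beta}+(\beta-1)V(y)V^{-\beta}\big\}.$$

The integral of the left side over any initial segment of the ray is nonnegative. Integrating over all rays and cross-sections gives

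$$\int_{Q\cap S_g}Vg\le\frac{\beta-1}\nu\,V(y)\int_Qg\le\frac2a\,V(y)\int_Qg .$$

Hence $\int_Qs\,g\le(6/a)\int_Qg$. Combining this with (B.1), (B.2) and (B.3) proves Lemma 4.4. ■
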